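\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Kb}{\mathbb{K}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\pa}{\partial}
\newcommand{\tr}{\mathrm{tr}}
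\newcommand{\tN}{\tilde N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Extended mean-field control with Poissonian common noise: A necessary and sufficient asymptotic maximum principle and polynomial HJB duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-field control problems in which the drift, the diffusion coefficients and the size of the common jumps depend on the control and on the conditional joint law of state and control. The control domain is compact, the dynamics are Lipschitz in the state and in the joint law (for the Fortet--Mourier norm), and the costs are continuous with quadratic growth. No convexity, differentiability or ellipticity is assumed, and the jump intensity may be infinite. We show that a strict control is optimal if and only if it satisfies a maximum principle asymptotically along a sequence of classical subsolutions of the Hamilton--Jacobi--Bellman (HJB) equation, each a polynomial in finitely many moments of the law. This rests on a duality theorem: the open-loop value, the Fokker--Planck value and the supremum of these subsolutions coincide. In particular, the equality of values proved by Bo, Wang, Wei and Yu holds without their regularity hypotheses. For bounded Lipschitz costs we bound the degree of the polynomials. For $C^1$ data, finite intensity, uncontrolled diffusion and no Brownian common noise, we deduce an exact necessary condition with the usual adjoint equation, in which jumps are priced by the value function. An example shows that the necessary condition stated by Bo et al., which is linear in the jump size, can fail.
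\end{abstract}

\section{Introduction}\label{sec:intro}

In a mean-field control (MFC) problem, a planner steers a large population through the dynamics of a representative agent. The problem is called extended when the coefficients depend on the joint law of state and control. Under common noise this law is a conditional one. When the common noise is a Poisson random measure, the whole population is displaced at once and the flow of laws jumps. This paper characterizes the optimal controls of such problems without convexity assumptions.

The stochastic maximum principle (SMP) is the first classical tool. For non-convex control domains it goes back to Peng \cite{Peng}. It was extended to McKean--Vlasov dynamics by Buckdahn, Li and Ma \cite{BLM}, and to Brownian common noise by Spille and Stannat \cite{SS}. Acciaio, Backhoff-Veraguas and Carmona \cite{ABC} treated joint-law dependence without common noise. For a single agent with controlled jumps, Ma, Meng and Tang \cite{MMT} recently showed that the maximum condition must contain a nonlocal term, which no finite Taylor expansion can replace. All these conditions need differentiable data, and in general they are not sufficient without convexity.

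Dynamic programming is the second tool. It leads to an HJB equation on the Wasserstein space, which is naturally attached to a controlled Fokker--Planck equation. One then has to identify that problem with the original one. For Brownian common noise, see Djete, Possama\"i and Tan \cite{DPT} and Lacker, Shkolnikov and Zhang \cite{LSZ}. Djete \cite{Djete} covers extended problems with non-degenerate diffusion and a constant common-noise coefficient. Ren, Wei, Yu and Zhou \cite{RWYZ} allow controlled Brownian common noise, assuming that certain linear equations on the Wasserstein space have classical solutions. Poissonian common noise with an uncontrolled jump coefficient is treated in \cite{BWWY2}.

Our starting point is the work of Bo, Wang, Wei and Yu \cite{BWWY}, which combines joint-law dependence, a non-convex control domain and controlled common jumps of finite intensity. They state a first-order necessary condition for strict controls (Theorem 3.19 there), which is sufficient under convexity (Theorem 3.20). They also prove that the open-loop and Fokker--Planck values agree (Theorem 4.14). For this they assume a classical solution of the HJB equation, measurable near-optimal feedbacks, and classical solutions of the associated linear equations. Two obstacles remain. Non-convex problems need not have a classical solution (Remark \ref{rem:seq}). Moreover, the necessary condition is not valid as stated when the jumps are controlled (Section \ref{sec:example}).

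Our first contribution is a maximum principle that is both necessary and sufficient (Theorem \ref{thm:NS}). It holds for a compact control domain, Lipschitz dynamics and continuous costs of quadratic growth (Assumption \ref{ass}). These hypotheses are weaker than the standing assumption of \cite{BWWY}. They also allow infinite intensity and an additional controlled Brownian common noise. The adjoint processes are the derivatives, along the trajectory, of \emph{certificates}: classical HJB subsolutions that are polynomials in finitely many moments. One sequence of certificates serves for all controls, and the defect in the maximum principle converges to the suboptimality of the control. The principle is asymptotic, and a single certificate cannot suffice in general.

Our second contribution is the duality behind this principle (Theorem \ref{thm:dual}). Under the same hypotheses, the open-loop value, the Fokker--Planck value and the supremum of all certificates coincide. Hence the equality of values, the law invariance and the near-optimality of piecewise constant controls obtained in \cite[Theorem 4.14]{BWWY} need none of Assumptions 3--5 of that paper. For bounded Lipschitz costs, states in $\R^n$ and controls in a compact subset of $\R^k$, certificates of degree $m$ leave a gap of order at most $m^{-1/(2n+2+\max\{k,4\})}$. We do not claim that this exponent is optimal, and we prove no uniqueness theorem for the HJB equation.

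In finite dimension, the characterization of optimality by sequences of smooth subsolutions is due to Vinter and Lewis \cite{VL} and, for diffusions, to Fleming and Vermes \cite{FV}. We are not aware of an earlier version for the present problem. Our proof is constructive and starts from a penalized control problem for $m$ replicas of the agent. Its value is smoothed by Krylov's method of shaking the coefficients \cite{Krylov}. It is then integrated against $\mu^{\otimes m}$, a device used in \cite{CGKPR,CDJS}. To show that little is lost, we let a single agent shadow the replicas. A shadowing construction, for drift control with constant diffusion, was used by Munoz \cite{Munoz}. Here the agent redraws at each step the replica that it imitates, and we control the error by relative entropy and the logarithmic Sobolev inequality. A common jump acts on the replicas and on the agent through the same Markov kernel, so it cannot increase the relative entropy, whatever its size.

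Our third contribution is an exact necessary condition with the adjoint equation of \cite{BWWY} (Theorem \ref{thm:exact}). It requires $C^1$ data, finite intensity, an uncontrolled diffusion coefficient and no Brownian common noise. The term of the Hamiltonian that is linear in the jump size is replaced by the value function at the displaced law. The minimum is taken over simultaneous changes of the actions of all agents. The need for a nonlocal term is the observation of \cite{MMT}, and conditioning on the first jump is familiar from piecewise deterministic control \cite{Davis}.

Section \ref{sec:model} formulates the problems. Section \ref{sec:SMP} states the duality theorem and derives both maximum principles from it. Section \ref{sec:HJB} proves the duality theorem, and Section \ref{sec:example} gives the counterexample. An approximation lemma is proved in Appendix \ref{app}.

\medskip
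\noindent{\it Notations.}
\begin{center}
\begin{tabular}{ll}
$U$, $E$ & A compact metric space, and $\R^n\times U$ with the sum metric\\
$\mathcal N(\delta)$ & Least number of sets of diameter at most $\delta$ that cover $U$\\
$\Pc_2$ & Laws with finite second moment, with the Wasserstein metric $\mathcal W_2$\\
$\bar\rho$ & The $\R^n$-marginal of $\rho\in\Pc_2(E)$\\
$\la\varphi,\rho\ra$, $M_2(\rho)$ & $\int\varphi\,\d\rho$ and $(\int|x|^2\d\rho)^{1/2}$\\
$\|\cdot\|$ & Fortet--Mourier norm: supremum of $\la\varphi,\cdot\ra$ over 1-Lipschitz $\varphi$, $|\varphi|\le1$\\
$\|\cdot\|_{\rm TV}$, $\KL$ & Total variation norm and relative entropy\\
$\mathcal T$ & Smooth functions on $\R^n$ with bounded Hessian
\end{tabular}
\end{center}

\section{Setup and Problem Formulation}\label{sec:model}

\subsection{The open-loop problem}

Let $(\Omega^0,\Pb^0)$ carry the common noise. It consists of a Brownian motion $B$ and an independent Poisson random measure $N$ on $(0,\infty)\times Z$ with intensity $\d s\,\lambda(\d z)$, where $\lambda$ is a $\sigma$-finite measure. We write $\tN$ for the compensated measure and $\mathbb G=(\G_s)$ for the augmented filtration of $(B,N)$.

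Let $(\Omega^1,\Pb^1)$ carry a square-integrable initial state $\vartheta$, a Brownian motion $W$ and a sequence of uniform variables, all independent. On the product space, $\mathbb F=(\F_s)$ is the augmented filtration of $(W,B,N)$, with $\vartheta$ and the uniform variables included in $\F_0$. We write $\E^1$ and $\Law^1$ for expectation and law under $\Pb^1$. Thus $\Law^1(\xi)=\Law(\xi|\G_s)$ for $\F_s$-measurable $\xi$.

A control is an $\mathbb F$-predictable $U$-valued process $\alpha$. Its state solves, for $s\ge t$,
\begin{equation}\label{eq:state}
\begin{aligned}
\d X_s&=b(X_s,\rho_s,\alpha_s)\d s+\sigma(X_s,\rho_s,\alpha_s)\d W_s+\sigma^0(X_s,\rho_s,\alpha_s)\d B_s\\
&\quad+\int_Z\gamma(X_{s-},\rho_s,\alpha_s,z)\tN(\d s,\d z),\qquad X_t=\vartheta,
\end{aligned}
\end{equation}
where $\rho_s=\Law^1(X_{s-},\alpha_s)$. With $\mu_s=\Law^1(X_s)$, the cost is
\begin{equation}\label{eq:cost}
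J(t,\vartheta;\alpha)=\E\Big[\int_t^TF(\rho_s)\d s+G(\mu_T)\Big].
\end{equation}
The usual costs correspond to
\begin{equation}\label{eq:fg}
F(\rho)=\int_Ef(x,\rho,u)\rho(\d x,\d u),\qquad G(\mu)=\int_{\R^n}g(x,\mu)\mu(\d x).
\end{equation}
Let $J^*_{ol}(t,\vartheta)$ be the infimum of \eqref{eq:cost} over all controls. Let $J^*_{pc}(t,\vartheta)$ be the infimum over controls that are piecewise constant on a deterministic grid.

\begin{ass}\label{ass}
There are a constant $L$ and a bounded function $\kappa\in L^2(\lambda)$ such that:
\begin{itemize}
\item[{\rm(A.1)}] Each $\phi\in\{b,\sigma,\sigma^0\}$ is continuous on $\R^n\times\Pc_2(E)\times U$, and
\[
|\phi(x,\rho,u)|\le L(1+|x|),\qquad|\phi(x,\rho,u)-\phi(x',\rho',u)|\le L(|x-x'|+\|\rho-\rho'\|).
\]
The function $\gamma$ is measurable, and $\gamma(\cdot,z)$ has the same properties with $\kappa(z)$ in place of $L$.
\item[{\rm(A.2)}] $F$ and $G$ are $\mathcal W_2$-continuous, and $|F|,|G|\le L(1+M_2^2)$.
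\end{itemize}
\end{ass}

Assumption 1 of \cite{BWWY} implies Assumption \ref{ass}, with $\sigma^0=0$ and constant $\kappa$. Indeed, the Lipschitz condition there is also stated for $\|\cdot\|$, and since $\|\rho-\rho'\|\le2$ the growth bound is uniform in $\rho$. The growth conditions on $f$ and on the derivatives of $g$ give (A.2).

By Picard iteration, \eqref{eq:state} has a unique solution. If $\vartheta$ has law $\mu$, then on bounded time intervals and uniformly in $\alpha$,
\begin{equation}\label{eq:moments}
\E\sup_s|X_s|^2\le C(1+M_2(\mu)^2),\qquad \E|X_r-X_s|^2\le C(1+M_2(\mu)^2)|r-s|.
\end{equation}

\subsection{The controlled Fokker--Planck problem}

Let $\Gamma_z\rho$ be the image of $\rho$ under $(x,u)\mapsto x+\gamma(x,\rho,u,z)$, and put $\Sigma=\sigma\sigma^\top+\sigma^0\sigma^{0\top}$. For $\varphi\in\mathcal T$, with the coefficients evaluated at $(x,\rho,u)$, set
\[
\mathsf L^\rho\varphi(x,u)=b\cdot\nabla\varphi(x)+\tfrac12\tr(\Sigma\nabla^2\varphi(x))+\int_Z[\varphi(x+\gamma)-\varphi(x)-\gamma\cdot\nabla\varphi(x)]\lambda(\d z).
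\]

\begin{definition}
A Fokker--Planck pair from $(t,\mu)$ is defined on any filtered probability space that carries noises $(B,N)$ relative to its filtration. It consists of an adapted c\`adl\`ag process $(\mu_s)_{s\in[t,T]}$ in $\Pc_2(\R^n)$ and a predictable process $(\rho_s)$ in $\Pc_2(E)$. We require $\mu_t=\mu$, $\bar\rho_s=\mu_{s-}$, $\E\sup_sM_2(\mu_s)^2<\infty$ and, for all $\varphi\in\mathcal T$,
\begin{equation}\label{eq:FP}
\d\la\varphi,\mu_s\ra=\la\mathsf L^{\rho_s}\varphi,\rho_s\ra\d s+\la\nabla\varphi^\top\sigma^0(\cdot,\rho_s,\cdot),\rho_s\ra\d B_s+\int_Z\la\varphi,\Gamma_z\rho_s-\mu_{s-}\ra\tN(\d s,\d z).
\end{equation}
The infimum of the right side of \eqref{eq:cost} over these pairs is denoted by $J^*_{fp}(t,\mu)$.
\end{definition}

By a cut-off and dominated convergence, it is enough to check \eqref{eq:FP} for $\varphi\in C_c^\infty$. Every control gives a Fokker--Planck pair: apply It\^o's formula to $\varphi(X_s)$ and integrate under $\Pb^1$, as in \cite[Lemma 4.9]{BWWY}. Therefore
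\begin{equation}\label{eq:easy}
J^*_{fp}(t,\mu)\le J^*_{ol}(t,\vartheta)\le J^*_{pc}(t,\vartheta),\qquad\mu=\Law(\vartheta).
\end{equation}
In \cite{BWWY} the pair is required to be $\mathbb G$-adapted. That value lies between the first two terms of \eqref{eq:easy}, so our results apply to it as well.

\section{Stochastic Maximum Principle}\label{sec:SMP}

\subsection{Hamiltonian and certificates}

Let $\mathscr C$ be the set of functions $\Phi:[0,T]\times\Pc_2(\R^n)\to\R$ that are finite sums of terms
\[
c(t)\la\varphi_1,\mu\ra\cdots\la\varphi_j,\mu\ra\quad(\varphi_i\in C_c^\infty(\R^n))\qquad\text{and}\qquad c(t)\la\varphi,\mu\ra\quad(\varphi\in\mathcal T),
\]
with $c$ smooth. The degree is the largest number of moments multiplied in one term. If $\Phi=\Psi(t,\la\varphi_1,\mu\ra,\dots,\la\varphi_l,\mu\ra)$, its $L$-derivatives are
\[
\pa_\mu\Phi(x)=\sum_i\pa_i\Psi\,\nabla\varphi_i(x),\qquad\pa^2_\mu\Phi(x,x')=\sum_{i,j}\pa^2_{ij}\Psi\,\nabla\varphi_i(x)\nabla\varphi_j(x')^\top.
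\]
For $\rho\in\Pc_2(E)$ with $\bar\rho=\mu$, define
\begin{align*}
\A^\rho\Phi(t,\mu)&=\big\la b\cdot\pa_\mu\Phi+\tfrac12\tr(\Sigma\,\pa_x\pa_\mu\Phi),\rho\big\ra
+\int_Z\big[\Phi(t,\Gamma_z\rho)-\Phi(t,\mu)-\la\gamma\cdot\pa_\mu\Phi,\rho\ra\big]\lambda(\d z)\\
&\quad+\tfrac12\iint\tr\big(\sigma^0(x,\rho,u)^\top\pa_\mu^2\Phi(x,x')\,\sigma^0(x',\rho,u')\big)\rho(\d x,\d u)\rho(\d x',\d u').
\end{align*}
The Hamiltonian and its minimum are
\[
\Hb_\Phi(t,\rho)=\A^\rho\Phi(t,\bar\rho)+F(\rho),\qquad\Hb^*_\Phi(t,\mu)=\inf\{\Hb_\Phi(t,\rho):\bar\rho=\mu\}.
\]
The HJB equation is $\pa_t\Phi+\Hb^*_\Phi=0$ with $\Phi(T,\cdot)=G$. For $\sigma^0=0$ and finite $\lambda$, it is the equation of \cite[Remark 4.8]{BWWY}.

\begin{lemma}\label{lem:ito}
Let Assumption \ref{ass} hold and let $\Phi\in\mathscr C$. Then $\Hb_\Phi$ is continuous, $\Hb^*_\Phi$ is lower semicontinuous, and both are bounded in absolute value by $C(1+M_2^2)$. For every Fokker--Planck pair,
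\[
\Phi(s,\mu_s)-\int_t^s(\pa_t+\A^{\rho_r})\Phi(r,\mu_{r-})\d r,\qquad s\in[t,T],
\]
is a martingale.
\end{lemma}

\begin{proof}
The derivatives $\pa_x\pa_\mu\Phi$ and $\pa^2_\mu\Phi$ are bounded, and $\pa_\mu\Phi$ has linear growth. By Taylor's formula, the integrand of the $\lambda$-integral is at most $C\la|\gamma|^2,\rho\ra\le C\kappa(z)^2(1+M_2(\rho)^2)$ in absolute value. This gives the bound and, by dominated convergence, the continuity of $\Hb_\Phi$. Since $U$ is compact, the preimage of a compact set under $\rho\mapsto\bar\rho$ is compact. Hence $\Hb^*_\Phi$ is lower semicontinuous.

By \eqref{eq:FP} and the finite-dimensional It\^o formula, the displayed process is a local martingale. It is dominated by the integrable variable $C(1+\sup_sM_2(\mu_s)^2)$.
\end{proof}

\begin{definition}
A certificate is a function $\Phi\in\mathscr C$ such that $\pa_t\Phi+\Hb^*_\Phi\ge0$ on $[0,T]\times\Pc_2(\R^n)$ and $\Phi(T,\cdot)\le G$.
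\end{definition}

By Lemma \ref{lem:ito}, every certificate satisfies
\begin{equation}\label{eq:weak}
\Phi\le J^*_{fp}.
\end{equation}
The next theorem says that these lower bounds are sharp. It is proved in Section \ref{sec:HJB}, without using the rest of the present section.

\begin{theorem}[Duality]\label{thm:dual}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[{\rm(i)}] For every $t\in[0,T]$ and every initial state $\vartheta$ with law $\mu\in\Pc_2(\R^n)$,
\[
J^*_{pc}(t,\vartheta)=J^*_{ol}(t,\vartheta)=J^*_{fp}(t,\mu)=\sup\{\Phi(t,\mu):\Phi\text{ is a certificate}\}=:V(t,\mu).
\]
\item[{\rm(ii)}] For every compact $\mathcal K\subset\Pc_2(\R^n)$ and $\epsilon>0$, some certificate satisfies $V\le\Phi+\epsilon$ on $[0,T]\times\mathcal K$.
\item[{\rm(iii)}] Suppose also that $F$ and $G$ are bounded and Lipschitz for $\|\cdot\|$. There is a constant $C$, depending only on the data, with the following property. For every $\delta\in(0,1]$ and every integer
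\begin{equation}\label{eq:m}
m\ge\delta^{-2n-2}\max\{\delta^{-4},\mathcal N(\delta)\},
\end{equation}
some certificate of degree at most $m$ satisfies $V(t,\mu)\le\Phi(t,\mu)+C\delta(1+M_2(\mu))$ for all $(t,\mu)$.
\end{itemize}
\end{theorem}

\begin{corollary}[Dynamic programming]\label{cor:dpp}
Under Assumption \ref{ass}, $V$ is continuous and $|V|\le C(1+M_2^2)$. For every control and every $\mathbb G$-stopping time $\theta$ with values in $[t,T]$,
\begin{align}
V(t,\mu)&\le\E\Big[\int_t^\theta F(\rho_r)\d r+V(\theta,\mu_\theta)\Big],\label{eq:D1}\\
V(\theta,\mu_\theta)&\le\E\Big[\int_\theta^TF(\rho_r)\d r+G(\mu_T)\Big|\G_\theta\Big].\label{eq:D2}
\end{align}
The infimum over all controls of the right side of \eqref{eq:D1} is $V(t,\mu)$. For an optimal control, \eqref{eq:D1} and \eqref{eq:D2} are equalities.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:dual}(ii), $V$ is continuous on compact sets, and hence continuous. The growth bound follows from \eqref{eq:moments}.

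By Lemma \ref{lem:ito} and optional stopping, \eqref{eq:D1} and \eqref{eq:D2} hold with any certificate $\Phi\le V$ on the left side. By Lindel\"of's theorem, $V$ is the supremum of countably many certificates, so both inequalities hold for $V$. By \eqref{eq:D2}, the right side of \eqref{eq:D1} is at most $J(t,\vartheta;\alpha)$. The last two assertions follow.
\end{proof}

\subsection{Necessary and sufficient condition for optimal strict control}

Fix $t$ and $\vartheta$ with law $\mu$. Given a certificate and a control, the processes $\pa_\mu\Phi(s,\mu_s)(X_s)$ and $\pa_x\pa_\mu\Phi(s,\mu_s)(X_s)$ enter $\Hb_\Phi(s,\rho_s)$ as first- and second-order adjoint processes. Define
\begin{align*}
\Res_\Phi(\alpha)&=\E\int_t^T\big[\Hb_\Phi(s,\rho_s)-\Hb^*_\Phi(s,\mu_s)\big]\d s+\E\int_t^T(\pa_t\Phi+\Hb_\Phi^*)(s,\mu_s)\d s\\
&\quad+\E\big[G(\mu_T)-\Phi(T,\mu_T)\big].
\end{align*}
The three terms are nonnegative. They measure, along the trajectory, the defects in the minimum condition, in the backward equation and in the terminal condition.

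\begin{theorem}[Necessary and Sufficient Condition]\label{thm:NS}
Let Assumption \ref{ass} hold. There are certificates $(\Phi_l)_{l\ge1}$, independent of the control, such that every control $\alpha$ satisfies
\begin{equation}\label{eq:gap}
0\le\Res_{\Phi_l}(\alpha)-\big(J(t,\vartheta;\alpha)-J^*_{ol}(t,\vartheta)\big)\le2^{-l}.
\end{equation}
The following statements are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\alpha$ is optimal;
\item[{\rm(b)}] $\Res_{\Phi_l}(\alpha)\to0$ for this sequence;
\item[{\rm(c)}] $\Res_{\Phi'_l}(\alpha)\to0$ for some sequence of certificates $(\Phi_l')$.
\end{itemize}
If they hold, then $\d s\times\d\Pb^0$-a.e.,
\begin{equation}\label{eq:pointwise}
\lim_{l\to\infty}\ \sup_{\rho:\ \bar\rho=\mu_s}\big[\Hb_{\Phi_l}(s,\rho_s)-\Hb_{\Phi_l}(s,\rho)\big]=0.
\end{equation}
Suppose in addition that $F,G$ are bounded and Lipschitz for $\|\cdot\|$, and that $U\subset\R^k$. Then for each $m\ge1$ a certificate of degree at most $m$ satisfies \eqref{eq:gap} with $C(1+M_2(\mu))\,m^{-1/(2n+2+\max\{k,4\})}$ in place of $2^{-l}$.
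\end{theorem}

\begin{proof}
Since $\mu_{s-}=\mu_s$ for a.e.\ $s$, Lemma \ref{lem:ito} gives
\begin{equation}\label{eq:identity}
\Res_\Phi(\alpha)=J(t,\vartheta;\alpha)-\Phi(t,\mu).
\end{equation}
By Theorem \ref{thm:dual}(i), we can choose $\Phi_l$ with $0\le J^*_{ol}(t,\vartheta)-\Phi_l(t,\mu)\le2^{-l}$. This proves \eqref{eq:gap} and (a)$\Rightarrow$(b)$\Rightarrow$(c). By \eqref{eq:easy}, \eqref{eq:weak} and \eqref{eq:identity}, we have $J-J^*_{ol}\le\Res_\Phi(\alpha)$ for every certificate. Thus (c) implies (a).

If $\alpha$ is optimal, then $\sum_l\Res_{\Phi_l}(\alpha)\le1$. The nonnegative quantities in \eqref{eq:pointwise} therefore have an integrable sum, and so they tend to zero a.e.

For large $m$, the last assertion follows from Theorem \ref{thm:dual}(iii) and $\mathcal N(\delta)\le C\delta^{-k}$. For the remaining $m$, take $\Phi=(T-t)\inf F+\inf G$ and enlarge $C$.
\end{proof}

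\begin{remark}\label{rem:seq}
A sequence of certificates is needed even for smooth data. Take $n=1$, $U=[-1,1]$, $b=u$, no noise, $F=0$ and $G(\mu)=-(\int x\,\d\mu)^2$. Then $V(t,\delta_x)=-(|x|+T-t)^2$. For $t<T$, no differentiable function touches this function from below at $x=0$. So $V$ is not differentiable, and no certificate attains $V(t,\delta_0)$.
\end{remark}

\subsection{An exact necessary condition with the first-order adjoint process}

The following assumption is used only in this subsection.

\begin{ass}\label{ass2}
The intensity $\lambda$ is finite, there is no Brownian common noise, and $\sigma$ depends only on $(x,\bar\rho)$. The costs are given by \eqref{eq:fg}. Each $\phi\in\{b,\sigma,\gamma(\cdot,z),f,g\}$ has jointly continuous derivatives $\pa_x\phi$ and $\pa_\mu\phi(x,\rho,u)(x',u')$. The latter is the partial $L$-derivative:
\[
\frac{\d}{\d r}\phi(x,\Law(\xi+r\zeta,\beta),u)\Big|_{r=0}=\E\big[\pa_\mu\phi(x,\Law(\xi,\beta),u)(\xi,\beta)\zeta\big]
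\]
for $\xi,\zeta\in L^2$ and $U$-valued $\beta$. These derivatives are uniformly bounded for $b,\sigma,\gamma$. For $f,g$ they are bounded by $L(1+|x|+|x'|+M_2(\rho))$.
\end{ass}

A prime denotes evaluation on an independent copy of $\Omega^1$ with the same $\omega^0$, and $\E'$ integrates over that copy. Put $H=b\cdot p+\tr(\sigma P^\top)+\int_Z\gamma\cdot K\,\d\lambda+f$, and let the subscript $r$ denote evaluation at $(X_r,\rho_r,\alpha_r,p_r,P_r,K_r)$. The adjoint equation of \cite{BWWY} is
\begin{equation}\label{eq:BSDE}
\begin{aligned}
\d p_r&=-\big\{\pa_xH_r+\E'[\pa_\mu H_r'(X_r,\alpha_r)]\big\}\d r+P_r\d W_r+\int_ZK_r(z)\tN(\d r,\d z),\\
p_T&=\pa_xg(X_T,\mu_T)+\E'[\pa_\mu g(X_T',\mu_T)(X_T)].
\end{aligned}
\end{equation}
It is linear, with bounded coefficients and square-integrable data, so it has a unique square-integrable solution.

Put $b^\circ=b-\int_Z\gamma\,\d\lambda$. For an $\F_s$-measurable $U$-valued variable $\beta$, set $\rho^\beta_s=\Law^1(X_s,\beta)$ and
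\[
\Kb_s(\beta)=\E^1\big[p_s\cdot b^\circ(X_s,\rho_s^\beta,\beta)+f(X_s,\rho_s^\beta,\beta)\big]+\int_ZV(s,\Gamma_z\rho^\beta_s)\lambda(\d z).
\]

\begin{theorem}[Exact Necessary Condition]\label{thm:exact}
Let Assumptions \ref{ass} and \ref{ass2} hold, and let $\alpha$ be optimal. Then for a.e.\ $s\in(t,T)$ and every $\F_s$-measurable $U$-valued $\beta$,
\[
\Kb_s(\alpha_s)\le\Kb_s(\beta),\qquad\Pb^0\text{-a.s.}
\]
\end{theorem}

\begin{proof}
By Corollary \ref{cor:dpp}, $\tilde F(r,\rho):=F(\rho)+\int_ZV(r,\Gamma_z\rho)\lambda(\d z)$ is continuous with quadratic growth. Let $s$ be a Lebesgue point of both $r\mapsto b^\circ(X_r,\rho_r,\alpha_r)\in L^2$ and $r\mapsto\tilde F(r,\rho_r)\in L^1$. Let $\tau$ be the first jump time of $N$ after $s$, and put
\[
\theta=\tau\wedge(s+\epsilon),\qquad A=\{\tau>s+\epsilon\}\in\G_\theta.
\]
Let $\alpha^\epsilon$ equal $\beta$ on $(s,\theta]$ and $\alpha$ elsewhere. Denote its state and laws by $X^\epsilon,\mu^\epsilon,\rho^\epsilon$.

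\emph{Step 1: the perturbation when no jump occurs.} Between $s$ and $\tau$, both states have drift $b^\circ$ and do not jump. The drift integrals over $(s,\theta]$ are $O(\epsilon)$ in $L^2$. The coefficient $\sigma$ is Lipschitz and uncontrolled, and $\tau$ depends only on $\omega^0$. Gronwall's lemma therefore gives
\[
\E\big[|X^\epsilon_r-X_r|^2;r<\tau\big]\le C\epsilon^2,\qquad r\in[s,s+\epsilon].
\]
It follows that the stochastic integrals over $(s,\theta]$ differ by $O(\epsilon^{3/2})$ in $L^2$. On $[s,\theta]$, the process $X^\epsilon$ agrees with the state under the constant action $\beta$. That state does not depend on $\epsilon$ and is right-continuous in $L^2$. By the choice of $s$, the process $\chi^\epsilon_r:=\epsilon^{-1}1_A(X^\epsilon_r-X_r)$ satisfies
\[
\chi^\epsilon_{s+\epsilon}\to\zeta:=b^\circ(X_s,\rho^\beta_s,\beta)-b^\circ(X_s,\rho_s,\alpha_s)\quad\text{in }L^2.
\]

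\emph{Step 2: its cost.} Write $\mathsf D\phi[\chi]=\pa_x\phi\,\chi+\E'[\pa_\mu\phi(X',\alpha')\chi']$, with the derivatives evaluated along the optimal trajectory. Let $\chi$ solve
\[
\d\chi_r=\mathsf Db[\chi_r]\d r+\mathsf D\sigma[\chi_r]\d W_r+\int_Z\mathsf D\gamma[\chi_{r-}]\tN(\d r,\d z),\qquad\chi_s=\zeta.
\]
After $s+\epsilon$ the two controls agree, and $1_A$ commutes with $\E'$ and with the stochastic integrals. So $\chi^\epsilon$ solves the same linear equation on $[s+\epsilon,T]$, with the derivatives averaged over the segment from $X$ to $X+\epsilon\chi^\epsilon$.

These averaged derivatives are bounded. Hence $\chi^\epsilon$ is bounded in $L^2$, and the averages converge in measure to the derivatives along $X$. Dominated convergence and Gronwall's lemma give $\sup_{r\ge s+\epsilon}\E|\chi^\epsilon_r-\chi_r|^2\to0$. The averaged derivatives of $f$ and $g$ converge in $L^2$, by continuity and linear growth. Thus
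\begin{align*}
I_\epsilon&:=\frac1\epsilon\E\Big[1_A\Big(\int_{s+\epsilon}^T(F(\rho^\epsilon_r)-F(\rho_r))\d r+G(\mu^\epsilon_T)-G(\mu_T)\Big)\Big]\\
&\longrightarrow\E\Big[\int_s^T\mathsf Df[\chi_r]\d r+\mathsf Dg[\chi_T]\Big]=\E[p_s\cdot\zeta].
\end{align*}
The last equality follows from It\^o's formula for $p_r\cdot\chi_r$, equation \eqref{eq:BSDE}, and an exchange of the two copies of $\Omega^1$.

\emph{Step 3: conclusion.} Apply \eqref{eq:D1} to $\alpha^\epsilon$ and subtract the corresponding equality for $\alpha$:
\[
0\le\E\Big[\int_s^\theta(F(\rho^\epsilon_r)-F(\rho_r))\d r+V(\theta,\mu^\epsilon_\theta)-V(\theta,\mu_\theta)\Big].
\]
On $A$, the difference of values contributes at most $\epsilon I_\epsilon$, by \eqref{eq:D2} for $\alpha^\epsilon$ and the equality in \eqref{eq:D2} for $\alpha$. On $A^c$, we have $\mu^\epsilon_\tau=\Gamma_z\rho^\epsilon_\tau$ and $\mu_\tau=\Gamma_z\rho_\tau$, where $z$ is the mark of the jump. The compensation formula now gives
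\[
0\le\frac1\epsilon\E\int_s^\theta\big[\tilde F(r,\rho^\epsilon_r)-\tilde F(r,\rho_r)\big]\d r+I_\epsilon\longrightarrow\E[\Kb_s(\beta)-\Kb_s(\alpha_s)].
\]
Finally, apply this inequality to the variable that equals $\beta$ on $\{\Kb_s(\beta)<\Kb_s(\alpha_s)\}\in\G_s$ and $\alpha_s$ elsewhere. It shows that this event is null.
\end{proof}

\section{Polynomial Subsolutions of the HJB Equation}\label{sec:HJB}

This section proves Theorem \ref{thm:dual}. Assumption \ref{ass} is in force. In Subsections \ref{sec:replica}--\ref{sec:smooth}, $F$ and $G$ are bounded and $L$-Lipschitz for $\|\cdot\|$. Adding constants to the costs shifts values and certificates by the same affine function of $t$. We may therefore assume that $F\ge0$ and $G\ge2L$.

Fix $\delta\in(0,1]$, an integer $m$ satisfying \eqref{eq:m}, and a point $u_0\in U$. We use the parameters
\begin{equation}\label{eq:param}
R=\delta^{-1},\qquad\Lambda^2=m\delta^{-3},\qquad0<\eta\le\delta^2,\qquad0<h<\min\{\eta/2,\delta^2/m\}.
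\end{equation}
The numbers $\eta$ and $h$ will be chosen in Lemma \ref{lem:smooth}. Constants denoted by $C$ depend only on the data, and not on $\delta,m,\eta,h$.

\subsection{A penalized problem for $m$ replicas}\label{sec:replica}

For $\bx\in(\R^n)^m$ and $\bu\in U^m$, let $\mu_\bx$ and $\rho_{\bx,\bu}$ be the empirical measures of the points $x^i$ and $(x^i,u^i)$.

Partition the ball $\{|x|\le2R\}$ and the space $U$ into Borel sets of diameter at most $\delta$. Let $E_1,E_2,\dots$ be the products of these sets, and put $E_0=\{|x|>2R\}\times U$. This can be done with at most $C\delta^{-2n}\mathcal N(\delta)$ cells. Set $D(\rho,\rho')=\sum_{l\ge0}|\rho(E_l)-\rho'(E_l)|$. Then
\begin{equation}\label{eq:cells}
\|\rho-\rho'\|\le D(\rho,\rho')+4\delta+2\rho'(E_0),\qquad\int D(\rho,\rho_{\bx,\bu})^2\rho^{\otimes m}(\d\bx,\d\bu)\le C\delta^2.
\end{equation}
For the first inequality, replace the test function by a constant on each $E_l$ with $l\ge1$, and bound it by one on $E_0$. For the second, use the Cauchy--Schwarz inequality, the bound $\sum_l{\rm Var}\,\rho_{\bx,\bu}(E_l)\le1/m$, and \eqref{eq:m}.

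Put $\psi(x)=\min\{1,(|x|-R)^+\}$, and define the terminal cost
\[
\fg(\bx)=G(\mu_\bx)-2L\la\psi,\mu_\bx\ra.
\]
It is nonnegative, bounded and $3L$-Lipschitz. Apply \eqref{eq:cells} to $\mu_\bx\otimes\delta_{u_0}$ and $\mu\otimes\delta_{u_0}$, and note that $\psi=1$ for $|x|>2R$. This gives, for every $\mu\in\Pc_2(\R^n)$,
\begin{equation}\label{eq:gint}
\int\fg\,\d\mu^{\otimes m}\le G(\mu)+C\delta.
\end{equation}

An \emph{action} is a triple $a=(\varrho,\by,\bu)\in\Pc_2(E)\times(\R^n)^m\times U^m$. It is \emph{available} at $\bx$ if $|\by-\bx|<\eta$. The law $\varrho$ is chosen freely, but its distance from the empirical law is penalized. The running cost is
\[
\ell(a)=F(\varrho)+\delta^{-1}D(a)^2,\qquad D(a):=D(\varrho,\rho_{\by,\bu})\le2.
\]
Let $W^1,\dots,W^m$ be independent Brownian motions on an auxiliary space $\Omega^*$. Define the L\'evy process $\Delta^a=(\Delta^{a,i})_{i\le m}$ by
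\begin{equation}\label{eq:levy}
\Delta^{a,i}_s=b\,s+\sigma W^i_s+\sigma^0B_s+\int_0^s\!\!\int_Z\gamma(z)\tN(\d r,\d z),
\end{equation}
where the coefficients are frozen at $(y^i,\varrho,u^i)$. Let $\B^a$ be its generator. The values of the replica problem are defined recursively:
\begin{equation}\label{eq:scheme}
v_0(\bx)=1_{\{|\bx|\le\Lambda\}}\fg(\bx),\qquad v_{j+1}(\bx)=1_{\{|\bx|\le\Lambda\}}\inf_{a\text{ available at }\bx}\big\{h\ell(a)+\E v_j(\bx+\Delta^a_h)\big\}.
\end{equation}

\begin{lemma}\label{lem:scheme}
Each $v_j$ is upper semicontinuous. For every $\epsilon>0$, the infimum in \eqref{eq:scheme} is attained within $\epsilon$ by a Borel selector with countably many values. For $jh\le T+2$,
\[
0\le v_j\le C,\qquad v_j\le\fg+C'\sqrt{jh},
\]
where $C'$ may depend on $m$ and $\delta$, but not on $\eta$ or $h$.
\end{lemma}

\begin{proof}
Suppose that $v_j$ is bounded and upper semicontinuous. For fixed $a$, give the expression in braces the value $+\infty$ where $a$ is not available. By Fatou's lemma, the result is upper semicontinuous in $\bx$. Hence so are the infimum and $v_{j+1}$. By Lindel\"of's theorem, the infimum is unchanged on restricting to a suitable countable set of actions. Choosing the first $\epsilon$-optimal action of this set gives the selector.

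For the bounds, use at each point $\bx$ the action $(\rho_{\bx,\bu},\bx,\bu)$ with $u^i=u_0$. It has no penalty, so $v_j\le jh\sup F+\sup\fg$. Let $Y$ be the resulting chain, stopped when it leaves the ball of radius $\Lambda$. Then $v_j(\bx)\le jh\sup F+\E\fg(Y_j)$. The coefficients are bounded on that ball, so $\E|Y_j-\bx|\le C'\sqrt{jh}$. Since $\fg$ is Lipschitz, the last bound follows.
\end{proof}

\subsection{From the replica problem to open-loop controls}

The next proposition is the main estimate.

\begin{prop}\label{prop:shadow}
Let $t\in[0,T]$, $T\le t+jh\le T+2\eta$ and $\bx\in(\R^n)^m$, and let $\vartheta$ have law $\mu$. Suppose that some coupling of $\mu$ and $\mu_\bx$ gives mass at most $\mathsf p$ to $\{|x-x'|>2\delta\}$. Then, with $\Xi^2=1+|\bx|^2/m$,
\[
J^*_{pc}(t,\vartheta)\le v_j(\bx)+C\big(\mathsf p+\delta\Xi+\delta^2\Xi^2+\delta M_2(\mu)\big).
\]
\end{prop}

\begin{proof}
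\emph{Step 1: the replicas.} Put $t_k=t+kh$ and $Y_0=\bx$. For $k<j$, let $a_k=(\varrho_k,\by_k,\bu_k)$ be the action chosen at $Y_k$ by an $h\delta$-optimal selector for $v_{j-k}$. Set
\[
Y_{k+1}=Y_k+\Delta^{a_k}_{t_{k+1}}-\Delta^{a_k}_{t_k}.
\]
This chain is defined on $\Omega^0\times\Omega^*$. Since $|y^i_k|\le1+|Y^i_k|$, Doob's inequality and Gronwall's lemma give
\begin{equation}\label{eq:Ymom}
\E\max_{k\le j}|Y^i_k|^2\le C(1+|x^i|^2).
\end{equation}
Hence the chain leaves the ball of radius $\Lambda$ with probability at most $C\delta^3\Xi^2$. The total cost along any path lies in $[0,C/\delta]$. Iterating \eqref{eq:scheme} up to the exit time, we obtain
\begin{equation}\label{eq:repcost}
\E\Big[\sum_{k<j}hF(\varrho_k)+\fg(Y_j)\Big]+\frac{\mathcal D}{\delta}\le v_j(\bx)+C\delta+C\delta^2\Xi^2,\qquad\mathcal D:=\sum_{k<j}h\,\E D(a_k)^2.
\end{equation}
For $k\le j+1$, let $O_k=\{i:|Y^i_l|\le R\text{ for all }l<k\}$ and $d_k=1-|O_k|/m$. By \eqref{eq:Ymom},
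\begin{equation}\label{eq:dead}
\E d_k^2\le\E d_k\le C\delta^2\Xi^2.
\end{equation}

\emph{Step 2: the shadow.} Let $q(x)=\delta^{-n}q_0(x/\delta)^2$, where $q_0$ is a fixed smooth function supported in the unit ball with $\int q_0^2=1$. Then $q$ is a probability density and
\begin{equation}\label{eq:q}
|\nabla q|^2\le C\delta^{-n-2}q.
\end{equation}
Add a cemetery point $\dagger$ to $\R^n$, and define the probability measures
\[
\pi_k=\pi_k(x)\d x+d_k\delta_\dagger,\qquad\pi_k(x)=\frac1m\sum_{i\in O_k}q(x-Y^i_k).
\]
Using $\vartheta$ and one uniform variable, realize the given coupling as $(\vartheta,\xi)$ on $\Omega^1$. The event $A=\{|\vartheta-\xi|\le2\delta\}$ has probability at least $1-\mathsf p$. Let $S_0$ be the sum of $\xi$ and an independent variable with density $q$. Its law is $\pi_0$.

Given $S_k$, with $k\le j$, draw a label $\iota_k\in\{0,\dots,m\}$ using a fresh uniform variable. A label $i\in O_{k+1}$ is drawn with probability
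\[
q(S_k-Y^i_k)\Big/\sum_{l\in O_k}q(S_k-Y^l_k).
\]
This is read as zero if $S_k=\dagger$ or if the denominator vanishes. With the remaining probability, $\iota_k=0$. For $k<j$, continue as follows.
\begin{itemize}
\item If $\iota_k=0$, put $S_{k+1}=\dagger$ and $\alpha_s=u_0$ on $(t_k,t_{k+1}]$.
\item If $\iota_k=i\ge1$, put $\alpha_s=u^i_k$ on $(t_k,t_{k+1}]$. For $s\in[t_k,t_{k+1}]$, let $\hat S_s$ be $S_k$ plus the increment of $\Delta^{a_k,i}$ over $(t_k,s]$, with $W^i$ replaced by the agent's own noise $W$. Put $S_{k+1}=\hat S_{t_{k+1}}$.
\end{itemize}
For each fixed $\omega^*\in\Omega^*$, the process $\alpha$ is a piecewise constant control.

\emph{Step 3: the entropy estimate.} For fixed $(\omega^0,\omega^*)$, the sequence $(S_k)$ is a Markov chain under $\Pb^1$. Let $Q_k$ be its transition kernel and $\nu_k$ the law of $S_k$. Then $\nu_0=\pi_0$ and $\nu_{k+1}=\nu_kQ_k$. Each step is a mixture of translations, so $\nu_k$ has a density on $\R^n$.

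Let $\mathcal E_k$ be generated by the whole common noise and by $W^1,\dots,W^m$ up to time $t_k$. Then $Q_k$, $\nu_{k+1}$ and $O_{k+1}$ are $\mathcal E_k$-measurable.

Suppose that a step of the chain starts from the law $\pi_k$. Then each label $i\in O_{k+1}$ has probability $1/m$, and given this label the starting point has density $q(\cdot-Y^i_k)$. Given $\mathcal E_k$, the increment that is added has the law of $Y^i_{k+1}-Y^i_k$. Therefore
\begin{equation}\label{eq:mart}
\pi_kQ_k=\E[\pi_{k+1}|\mathcal E_k].
\end{equation}

For a bounded variable $w\ge0$, write $\bar w=\E[w|\mathcal E_k]$ and ${\rm Ent}_k(w)=\E[w\log w|\mathcal E_k]-\bar w\log\bar w$. The nonnegative function $\mathsf h(w,c)=w\log(w/c)-w+c$ satisfies
\[
\E[\mathsf h(w,c)|\mathcal E_k]=\mathsf h(\bar w,c)+{\rm Ent}_k(w)
\]
for $\mathcal E_k$-measurable $c\ge0$. Apply this to the densities of $\pi_{k+1}$ and $\nu_{k+1}$, and integrate. The atom at $\dagger$ is $\mathcal E_k$-measurable and adds no entropy term. A Markov kernel does not increase relative entropy, so \eqref{eq:mart} yields
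\begin{equation}\label{eq:KLstep}
\E\,\KL(\pi_{k+1}|\nu_{k+1})\le\E\,\KL(\pi_k|\nu_k)+\E\int_{\R^n}{\rm Ent}_k(\pi_{k+1}(x))\d x.
\end{equation}

We use Gross's inequality \cite{Gross} in the following form. If $w\ge0$ is a smooth bounded function of a standard Gaussian vector, with bounded gradient, then
\[
{\rm Ent}(w)\le\tfrac12\E\big[|\nabla w|^2/w;\,w>0\big].
\]
Given $\mathcal E_k$, the variable $w=\pi_{k+1}(x)$ is such a function of the vector $h^{-1/2}(W^i_{t_{k+1}}-W^i_{t_k})_{i\le m}$. For $i\in O_{k+1}$ we have $|\sigma(y^i_k,\varrho_k,u_k^i)|\le CR$. By \eqref{eq:q},
\[
|\nabla w|^2\le\frac{ChR^2}{m^2}\sum_{i\in O_{k+1}}|\nabla q(x-Y^i_{k+1})|^2\le\frac{ChR^2}{m\delta^{n+2}}\,w.
\]
So the last term of \eqref{eq:KLstep} is at most $ChR^2m^{-1}\delta^{-n-2}$ times the expected volume of $\{x:\pi_{k+1}(x)>0\}$.

This set is covered by the ball of radius $R+2$, together with one ball of radius $\delta$ for each $i\in O_{k+1}$ such that $|Y^i_{k+1}-Y^i_k|>1$. For each $i$, that event has probability at most $ChR^2$. By \eqref{eq:param}, the expected volume is at most $CR^n+CmhR^2\le CR^n$. Summing \eqref{eq:KLstep}, and using Pinsker's inequality and \eqref{eq:m}, we get
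\[
\E\|\pi_k-\nu_k\|_{\rm TV}^2\le2\,\E\,\KL(\pi_k|\nu_k)\le\frac{C}{m\delta^{2n+4}}\le C\delta^2,\qquad k\le j.
\]
The labels are therefore almost uniform. Indeed, put $\epsilon_k=\sum_{i=1}^m|\Pb^1(\iota_k=i)-1/m|$. Then $\epsilon_k\le\|\pi_k-\nu_k\|_{\rm TV}+d_{k+1}$, and \eqref{eq:dead} gives
\begin{equation}\label{eq:labels}
\E\epsilon_k^2\le C\delta^2\Xi^2.
\end{equation}

\emph{Step 4: the true state.} Let $X$ solve \eqref{eq:state} on $[t,t_j]$ under $\alpha$, with $\omega^*$ as a parameter. Picard iteration gives a version that is jointly measurable in $\omega^*$. Expectations below include $\omega^*$. The events $A_k=A\cap\{\iota_k\ne0\}$ decrease in $k$, and $A_k\in\F_{t_k}$ for fixed $\omega^*$. Put $\by_j=Y_j$ and $k(s)=\lfloor(s-t)/h\rfloor$, and define
\[
e(s)=\E\big[|X_s-y_k^{\iota_k}|^2;A_k\big],\qquad k=k(s),\quad s\in[t,t_j].
\]

Let $\varphi$ be 1-Lipschitz on $E$ with $|\varphi|\le1$, and let $s\in(t_k,t_{k+1})$. Then, a.s.,
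\begin{align*}
\la\varphi,\rho_s-\rho_{\by_k,\bu_k}\ra&=\E^1\big[\varphi(X_s,\alpha_s);\iota_k=0\big]+\E^1\big[\varphi(X_s,u_k^{\iota_k})-\varphi(y_k^{\iota_k},u_k^{\iota_k});\iota_k\ne0\big]\\
&\quad+\sum_{i=1}^m\big(\Pb^1(\iota_k=i)-\tfrac1m\big)\varphi(y_k^i,u_k^i).
\end{align*}
Since $\Pb^1(\iota_k=0)\le\epsilon_k$, it follows that
\begin{equation}\label{eq:lawclose}
\|\rho_s-\rho_{\by_k,\bu_k}\|\le\E^1\big[|X_s-y_k^{\iota_k}|;A_k\big]+2\mathsf p+2\epsilon_k.
\end{equation}
The same argument bounds $\|\mu_{t_j}-\mu_{Y_j}\|$ by the right side of \eqref{eq:lawclose} with $s=t_j$ and $k=j$. Also $\rho_{\by_k,\bu_k}(E_0)\le d_{k+1}$. Combining \eqref{eq:cells}, \eqref{eq:dead}, \eqref{eq:labels} and \eqref{eq:lawclose}, we obtain
\begin{equation}\label{eq:rhoclose}
\E\|\rho_s-\varrho_k\|^2\le C\big(e(s)+\mathsf p^2+\delta^2\Xi^2+\E D(a_k)^2\big).
\end{equation}

On $A_k$ we have $|S_k-y_k^{\iota_k}|\le\delta+\eta$. Moreover $\E[|\hat S_s-S_k|^2;A_k]\le ChR^2\le C\delta^2$ for $k=k(s)$. On $A_{k(s)}$, the difference $X_s-\hat S_s$ equals $1_A(\vartheta-S_0)$ plus the integrals of the differences of coefficients, each multiplied by $1_{A_{k(r)}}$. The two processes use the same noises and the same control value, and $|\vartheta-S_0|\le3\delta$ on $A$. By (A.1) and the It\^o isometries,
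\[
e(s)\le C\delta^2+C\int_t^s\big(e(r)+\E\|\rho_r-\varrho_{k(r)}\|^2\big)\d r.
\]
With \eqref{eq:rhoclose}, Gronwall's lemma gives $\sup_se(s)\le C(\mathsf p^2+\delta^2\Xi^2+\mathcal D)$. Consequently,
\begin{equation}\label{eq:final}
\int_t^{t_j}\E\|\rho_s-\varrho_{k(s)}\|\d s+\E\|\mu_{t_j}-\mu_{Y_j}\|\le C\big(\mathsf p+\delta\Xi+\sqrt{\mathcal D}\big).
\end{equation}

\emph{Step 5: the cost.} We have $G(\mu_{Y_j})\le\fg(Y_j)+2Ld_{j+1}$. Since $0\le t_j-T\le2\delta^2$, \eqref{eq:moments} gives $\E\|\mu_T-\mu_{t_j}\|\le C\delta(1+M_2(\mu))$. Average the inequality $J^*_{pc}\le J(t,\vartheta;\alpha)$ over $\omega^*$. Using $F\ge0$, the Lipschitz bounds on the costs, and \eqref{eq:final}, we find
\[
J^*_{pc}(t,\vartheta)\le\E\Big[\sum_{k<j}hF(\varrho_k)+\fg(Y_j)\Big]+C\big(\mathsf p+\delta\Xi+\delta M_2(\mu)+\sqrt{\mathcal D}\big).
\]
Since $C\sqrt{\mathcal D}\le\mathcal D/\delta+C^2\delta/4$, the claim follows from \eqref{eq:repcost}.
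\end{proof}

\subsection{From the replica problem to certificates}\label{sec:smooth}

\begin{lemma}\label{lem:smooth}
The numbers $\eta,h$ in \eqref{eq:param} can be chosen so that there is a nonnegative $v\in C_c^\infty(\R\times\R^{nm})$ with the following properties for $t\in[0,T]$.
\begin{itemize}
\item[{\rm(i)}] $v(t,\bx)$ is an average of values $v_j(\bx-\be)$ with $|\be|<\eta$ and $T\le t+jh\le T+2\eta$.
\item[{\rm(ii)}] $v(T,\cdot)\le\fg+\delta$.
\item[{\rm(iii)}] $(\pa_t+\B^a)v(t,\bx)+\ell(a)\ge-\delta$ for all $\bx$ and all actions of the form $a=(\varrho,\bx,\bu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tilde v(t,\cdot)=v_{\lceil(T-t)/h\rceil}$ for $t\in[-\eta,T]$, and $\tilde v(t,\cdot)=0$ otherwise. Let $v$ be the convolution of $\tilde v$ with a smooth probability density, independent of $h$, that is compactly supported in $(\eta/2,\eta)\times\{|\be|<\eta\}$. Then (i) holds. By Lemma \ref{lem:scheme}, $v(T,\cdot)\le\fg+3L\eta+C'\sqrt{2\eta}$. Fix $\eta$ so small that (ii) holds. From now on, the derivatives of $v$ of each order are bounded uniformly in $h$.

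The action $a=(\varrho,\bx,\bu)$ is available at every point $\bx-\be$ with $|\be|<\eta$. Use it in \eqref{eq:scheme} and average. All terms are nonnegative, so the indicator can be dropped, and
\begin{equation}\label{eq:disc}
v(t,\bx)\le h\ell(a)+\E v(t+h,\bx+\Delta^a_h),\qquad t\in[0,T].
\end{equation}

Suppose that $|\bx|\le\Lambda+1$. Then $(\pa_t+\B^a)v$ is Lipschitz on $\R\times\R^{nm}$, and $\E|\Delta^a_s|\le C''\sqrt s$ for $s\le1$, with constants independent of $a$ and $h$. Dynkin's formula turns \eqref{eq:disc} into
\[
(\pa_t+\B^a)v(t,\bx)+\ell(a)\ge-C''\sqrt h.
\]
This gives (iii) when $h$ is small.

If $|\bx|>\Lambda+1$, then $v$ vanishes near $(t,\bx)$. In that case $(\pa_t+\B^a)v(t,\bx)$ is an integral of values of $v\ge0$, and (iii) follows from $\ell\ge0$.
\end{proof}

\begin{prop}\label{prop:cert}
There is a certificate $\Phi$ of degree at most $m$ such that, for all $t\in[0,T]$ and all $\vartheta$ with law $\mu\in\Pc_2(\R^n)$,
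\[
J^*_{pc}(t,\vartheta)\le\Phi(t,\mu)+C\delta(1+M_2(\mu)).
\]
\end{prop}

\begin{proof}
\emph{Step 1: separation of variables.} The function $v$ of Lemma \ref{lem:smooth} is a limit in $C^2$ of finite sums of products $c(t)\varphi_1(x^1)\cdots\varphi_m(x^m)$ of smooth compactly supported functions. All of them can be taken to vanish outside a fixed ball $\{|\bx|\le\Lambda'\}$.

For any $w$ vanishing outside this ball and any $a=(\varrho,\bx,\bu)$, we have $|\B^aw(\bx)|\le C''\|w\|_{C^2}$, with $C''$ independent of $a$. For $|\bx|\le2\Lambda'$ this follows from (A.1). For $|\bx|>2\Lambda'$, only jumps of size at least $|\bx|/2$ contribute. By Chebyshev's inequality, their total intensity is at most $C(m+|\bx|^2)/|\bx|^2$, which is bounded.

We can therefore choose a finite sum of products $\hat v$ with $|\hat v-v|\le\delta$ that satisfies (ii) and (iii) of Lemma \ref{lem:smooth} with $2\delta$ in place of $\delta$.

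\emph{Step 2: the subsolution.} Put $\Phi_0(t,\mu)=\int\hat v(t,\bx)\mu^{\otimes m}(\d\bx)$. This function belongs to $\mathscr C$ and has degree at most $m$. If $\bar\rho=\mu$, then
\begin{equation}\label{eq:replica}
\A^\rho\Phi_0(t,\mu)=\int\B^{(\rho,\bx,\bu)}\hat v(t,\bx)\,\rho^{\otimes m}(\d\bx,\d\bu).
\end{equation}
It suffices to check this for a single product. The derivatives in one variable $x^i$ give the first term of $\A^\rho$. The mixed derivatives in $x^i$ and $x^{i'}$, $i\ne i'$, come only from $B$ and give the term with $\pa_\mu^2\Phi_0$. Under $\rho^{\otimes m}$, the displaced points $x^i+\gamma(x^i,\rho,u^i,z)$ are independent with law $\Gamma_z\rho$, which gives the jump term. Fubini's theorem applies because the compensated integrand is $O(\kappa(z)^2(1+|\bx|^2))$.

Integrate (ii) and (iii) for $\hat v$, and use \eqref{eq:cells}, \eqref{eq:gint} and \eqref{eq:replica}. We get
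\[
(\pa_t+\A^\rho)\Phi_0+F(\rho)\ge-2\delta-\delta^{-1}\int D(\rho,\rho_{\bx,\bu})^2\d\rho^{\otimes m}\ge-C\delta,\qquad\Phi_0(T,\cdot)\le G+C\delta.
\]
Hence $\Phi=\Phi_0-C\delta(1+T-t)$ is a certificate.

\emph{Step 3: the lower bound.} Couple $\mu$ and $\mu_\bx$ by matching as much mass as possible within each cell of the ball $\{|x|\le2R\}$. Since $\eta\le\delta$, Proposition \ref{prop:shadow} applies at every point $\bx-\be$ with $|\be|<\eta$, with
\[
\mathsf p=D(\mu\otimes\delta_{u_0},\mu_\bx\otimes\delta_{u_0})+\mu(|x|>2R).
\]
By \eqref{eq:cells} and Markov's inequality, $\int\mathsf p\,\d\mu^{\otimes m}\le C\delta(1+M_2(\mu))$. Also $\int\Xi^2\d\mu^{\otimes m}\le C(1+M_2(\mu)^2)$. Lemma \ref{lem:smooth}(i) now gives
\[
J^*_{pc}(t,\vartheta)\le\int v(t,\cdot)\,\d\mu^{\otimes m}+C\delta(1+M_2(\mu))
\]
when $\delta M_2(\mu)\le1$. When $\delta M_2(\mu)>1$, the same inequality holds because $v\ge0$ and $J^*_{pc}\le C$. The integral differs from $\Phi(t,\mu)$ by at most $C\delta$.
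\end{proof}

\subsection{Equivalence of the formulations}

We return to general costs satisfying (A.2). The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:approx}
Let $\mathcal K\subset\Pc_2(\R^n)$ be compact. There is a constant $C_0$ with the following property. For each $\epsilon>0$, there are $\Theta\in\mathcal T$ with $\Theta\ge1$, and bounded $\|\cdot\|$-Lipschitz functions $F_\epsilon,G_\epsilon$, such that for all $\rho$ and $\mu$,
\[
\mathsf L^\rho\Theta\le C_0\Theta,\qquad|F-F_\epsilon|(\rho)\le\epsilon\la\Theta,\bar\rho\ra,\qquad|G-G_\epsilon|(\mu)\le\epsilon\la\Theta,\mu\ra,
\]
and $\la\Theta,\mu\ra\le C_0$ for $\mu\in\mathcal K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Fix $\mathcal K$ and $\epsilon$, and put $\Psi(t,\mu)=e^{(C_0+1)(T-t)}\la\Theta,\mu\ra$. Then $\Psi\in\mathscr C$ and
\begin{equation}\label{eq:lyap}
(\pa_t+\A^\rho)\Psi\le-\la\Theta,\mu\ra,\qquad\Psi(T,\mu)=\la\Theta,\mu\ra.
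\end{equation}
By Lemma \ref{lem:ito}, every control satisfies
\[
\E\Big[\int_t^T\la\Theta,\mu_s\ra\d s+\la\Theta,\mu_T\ra\Big]\le\Psi(t,\mu).
\]
So replacing $(F,G)$ by $(F_\epsilon,G_\epsilon)$ changes the cost of any control by at most $\epsilon\Psi(t,\mu)$.

Apply Proposition \ref{prop:cert} to $(F_\epsilon,G_\epsilon)$ with $\delta$ small. We obtain a certificate $\Phi_\epsilon$ for these costs that is within $\epsilon$ of their piecewise constant value on $[0,T]\times\mathcal K$. By \eqref{eq:lyap}, $\Phi=\Phi_\epsilon-\epsilon\Psi$ is a certificate for $(F,G)$. For $\mu\in\mathcal K$, \eqref{eq:weak} and \eqref{eq:easy} give
\[
\Phi(t,\mu)\le J^*_{fp}(t,\mu)\le J^*_{ol}(t,\vartheta)\le J^*_{pc}(t,\vartheta)\le\Phi(t,\mu)+\epsilon+2\epsilon\Psi(t,\mu).
\]
On $[0,T]\times\mathcal K$, the function $\Psi$ is bounded independently of $\epsilon$. This proves (i) and (ii). Part (iii) is then Proposition \ref{prop:cert}.
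\end{proof}

\section{An Example with Controlled Common Jumps}\label{sec:example}

Theorem 3.19 of \cite{BWWY} asserts that an optimal strict control minimizes over $u\in U$ the function $H$ of \eqref{eq:BSDE}, plus a term that vanishes when the data do not depend on the law. The following example shows why that condition has to be modified.

Let $n=1$, $U=\{0,1\}$, $t=0$ and $\vartheta=0$, and let $N$ be a Poisson process of rate one. Take
\[
b=\sigma=\sigma^0=0,\qquad\gamma=u,\qquad f=-u/2,\qquad g=x^2.
\]
These data satisfy Assumptions 1 and 2 of \cite{BWWY}, as well as our Assumptions \ref{ass} and \ref{ass2}. By the It\^o isometry,
\[
J(\alpha)=\E\int_0^T(\alpha_s^2-\alpha_s/2)\,\d s=\frac12\,\E\int_0^T\alpha_s\,\d s.
\]
So $\alpha\equiv0$ is optimal. Its state is $X\equiv0$, and the solution of \eqref{eq:BSDE} is $p=P=K=0$. Hence $H=-u/2$, which is not minimized at $u=0$.

The step that fails is the equality of the strict and relaxed values in \cite[Proposition 3.16]{BWWY}. The relaxed dynamics there average the jump size over the actions. A relaxed control that gives weight $1/4$ to $u=1$ then costs $T(1/16-1/8)<0$, while the strict value is zero. For controlled diffusion coefficients, the same defect of this relaxation was pointed out by Bahlali, Mezerdi and Mezerdi \cite{BMM}.

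Both of our principles select the right control. The function $\Phi(t,\mu)=\int x^2\d\mu$ is a certificate, with $\Hb_\Phi(t,\rho)=\frac12\int u\,\d\rho$. It equals $V$, and $\Res_\Phi(\alpha)=0$ exactly when $\alpha=0$ a.e. In Theorem \ref{thm:exact} we have $\Kb_s(\beta)=\frac12\E^1\beta$, which is minimized at $\beta=0$.

\appendix
\section{Proof of the Auxiliary Result for Section \ref{sec:HJB}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Second moments are uniformly integrable on $\mathcal K$. We can therefore choose $R_1\ge1$ and $R_{i+1}\ge2R_i$ such that $\int_{|x|\ge R_i}(1+|x|^2)\d\mu\le2^{-i}$ for $\mu\in\mathcal K$. Let $\psi_0$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
\[
w_l(x)=1+\sum_{i\le l}\psi_0(|x|/R_i),\qquad\Theta_l(x)=(1+|x|^2)w_l(x).
\]
The functions $\Theta_l$ belong to $\mathcal T$ and increase in $l$. Moreover, $\la\Theta_l,\mu\ra$ is bounded uniformly in $l$ and $\mu\in\mathcal K$.

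At each point, at most one summand of $w_l$ has nonzero derivatives. Hence, uniformly in $l$,
\[
(1+|x|)|\nabla w_l|+(1+|x|)^2|\nabla^2w_l|\le C.
\]
It follows that $|\nabla\Theta_l|\le C(1+|x|)w_l$ and $|\nabla^2\Theta_l|\le Cw_l$. Since $w_l$ is radially nondecreasing, it also follows that $w_l(x')\le w_l(x)+C$ whenever $|x'|\le(1+\sup\kappa)(1+|x|)$. By Taylor's formula and (A.1), $\mathsf L^\rho\Theta_l\le C\Theta_l$ uniformly in $l$ and $\rho$. This fixes $C_0$.

Now fix $\epsilon>0$ and $l_0\ge4L/\epsilon$. For $l\ge l_0$ we have $1+|x|^2\le1+4R_{l_0}^2+\Theta_l/l_0$. So there is $M\ge1$ such that
\[
|F(\rho)|\le\tfrac\epsilon4\big(M+\la\Theta_l,\bar\rho\ra\big),\qquad l\ge l_0.
\]
The set $\mathcal C=\{\rho:\sup_l\la\Theta_l,\bar\rho\ra\le M\}$ is $\mathcal W_2$-compact. Hence $F$ is uniformly continuous on $\mathcal C$ for $\|\cdot\|$, and $|F|\le\epsilon M/2$ there. By inf-convolution over $\mathcal C$ and truncation, there is a $\|\cdot\|$-Lipschitz function $F_\epsilon$ on $\Pc_2(E)$ with $|F_\epsilon|\le\epsilon M/2$ everywhere and $|F-F_\epsilon|\le\epsilon/2$ on $\mathcal C$.

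We claim that $|F-F_\epsilon|(\rho)\le\epsilon\la\Theta_l,\bar\rho\ra$ for all $\rho$, once $l$ is large. For $l\ge l_0$, the bounds above give this whenever $\la\Theta_l,\bar\rho\ra>M$. If the claim failed, there would thus be measures $\rho_l$, $l\ge l_0$, with
\[
\la\Theta_l,\bar\rho_l\ra\le M,\qquad|F-F_\epsilon|(\rho_l)>\epsilon.
\]
For $l\ge i$ they satisfy $\int_{|x|\ge2R_i}|x|^2\d\rho_l\le M/i$. So a subsequence converges in $\mathcal W_2$. Its limit belongs to $\mathcal C$, because $\Theta_l$ increases in $l$. By continuity, $|F-F_\epsilon|\ge\epsilon$ at the limit, which is a contradiction.

The same argument applies to $G$. Take $\Theta=\Theta_l$ with $l$ large enough for both costs.
\end{proof}

\end{document}
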